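# The Black-Box Cost of Calibrating the Evidence

Claude

*Autonomous unpublished manuscript*

**Summary**

Evans (2006) proved that nested sampling converges to the evidence, and argued that the evidence should be calibrated against its prior predictive distribution. We determine, up to absolute constants, the minimax error with which the resulting P-value can be computed from $n$ black-box calls, including exact draws from likelihood-constrained priors. We assume continuously distributed likelihood values, a known bound $e^H$, with $H\ge36$, on the ratio of likelihood to evidence, a known bound on the P-value, and a known but arbitrary profile bounding the probability of near ties in the evidence. A multilevel form of nested sampling attains the minimax error. For small P-values the error involves the entropy of the profile, and this entropy multiplies the cost however high the required accuracy and confidence.

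*Keywords and Phrases:* Bayesian model checking; nested sampling; prior predictive P-value; lower bound; gap entropy.

## 1. INTRODUCTION

Evans (2006) makes two main points about the nested sampling algorithm of Skilling (2006). The estimated evidence converges when the number $N$ of points and the number of steps per point both grow, although it is unclear how large these must be. Also, a value of the evidence checks a model only once we know whether that value is surprising.

Taken together these raise a question that neither raises alone. To assess surprise we must estimate the evidence for many simulated data sets, and averaging does not remove the bias of short runs. How far can the cost be reduced by a better choice of runs, or by another algorithm with the same access to the model? Section 2 states the answer and relates it to earlier work. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives examples.

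## 2. WHAT DOES A MODEL CHECK COST?

Let $P_\theta$ be the sampling distribution, with a specified density $f_\theta$, and let $\Pi$ be the prior. The prior predictive $M$ has density $m(y)=E_\Pi(f_\theta(y))$, the evidence. For observed data $x$, the P-value of Box (1980) is
$$p=M(\Delta(Y)\le0),\qquad \Delta(y)=\ln m(y)-\ln m(x).$$

An algorithm holds data sets, initially just $x$, and parameter values. Each of the following counts as one call.

* Draw $\theta$ from $\Pi$, or from $\Pi(\cdot\mid f_\theta(y)>l)$ for any held $y$ and any $l$. If the constraint has probability 0, this is reported.
* Draw $y$ from $P_\theta$ for any held $\theta$.
* Evaluate $f_\theta(y)$ for any held $\theta$ and $y$.

The algorithm may be randomized and fully adaptive. It is a black-box algorithm in that it sees only the reports and the likelihood values, not the coordinates of $\theta$ or $y$. Nested sampling with exact constrained draws is of this kind.

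Fix $H\ge36$, $q\in(0,1]$ and any sequence $1=G_0\ge G_1\ge\cdots$ tending to 0. Put $h_k=2^{-k}\sqrt H$. The *type* $k(y)$ of a data set is the least $k\ge0$ with $|\Delta(y)|\ge h_k$, or $\infty$ if there is none. We consider all models and data $x$ satisfying the following.

**(A)** For $y=x$ and for $M$-almost every $y$, the variable $f_\theta(y)$ has a continuous distribution under $\Pi$, and $f_\theta(y)\le e^Hm(y)<\infty$.

**(B)** $p\le q$.

**(C)** $M(k(Y)\ge k)\le G_k$ for every $k$.

For $0<\eta\le1/10$, let $e_n$ be the infimum of those $\delta$ for which some algorithm, using at most $n$ calls, estimates $p$ to within $\delta$ with probability at least $1-\eta$ throughout this class.

Put $g_k=G_k-G_{k+1}$, and let $\kappa$ be the largest $k$ with $G_k\ge q$. For $0\le k\le\kappa$ define
$$c_k=4^kG_k,\qquad S=\sum_{k\le\kappa}c_k,\qquad a_k=\ln\frac{eS}{c_k},\qquad \mathcal E=\sum_{k\le\kappa}c_ka_k .$$
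Thus $\mathcal E/S$ is one plus the entropy of the probability vector $(c_k/S)$. We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants.

**Theorem 1** *For the class defined by (A), (B) and (C), and every $n\ge1$,*
$$e_n\asymp r_n:=\min\Big\{q,\ z\sqrt{q\,\mathcal E}+\sum_{k>\kappa}g_k\min(1,2^kz)\Big\},\qquad z=\sqrt{\frac{H\ln(1/\eta)}{n}}. \tag{1}$$

The term $z\sqrt{q\mathcal E}$ comes from searching for the rare surprising data sets among the others. The sum over $k>\kappa$, which we denote by $I$, comes from resolving near ties.

Computing $p$ is a problem of nested simulation. With ordinary inner sampling and a bounded density near the threshold, Giles and Haji-Ali (2019) obtained error $\delta$ at cost $O(\delta^{-2}\ln^2\delta)$. Minimax rates under power-law margin conditions, including the matching rate $n^{-1/2}\ln n$, are reported in the preprint arXiv:2612.41514. The term $I$ reflects this known phenomenon. For small probabilities the closest result is that of Lee and Valiant (2021). They consider coins whose biases all differ from $1/2$ by at least $h$, and show that estimating a fraction $q$ of positive coins takes of order $q\,h^{-2}\delta^{-2}\ln(1/\eta)$ flips. That problem has a single scale, and no entropy appears.

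Our main contribution is the term $z\sqrt{q\mathcal E}$, and with it a formula that is sharp for every profile and every $q$. As far as we know this is new even for coins, as discussed in Section 5.

The entropy is an analogue of the gap entropy introduced by Chen and Li (2016) for identifying the best arm of a bandit; see Aronow, Kallus and Lopatto (2026) for the resolution of their conjecture. There the entropy is added to $\ln(1/\eta)$, so it becomes negligible at high confidence. In (1) the two are multiplied.

## 3. NESTED SAMPLING

We first need a finite-sample form of Skilling's rule that the error in the log-evidence is of order $\sqrt{H/N}$. A central limit theorem was given by Chopin and Robert (2010). We use the variant, discussed by Evans (2006), in which $N$ points are added in the final interval.

**Lemma 1** *Suppose $y$ satisfies (A), and let $0<h\le\sqrt H$. Using $O(H^2/h^2)$ calls, nested sampling gives $\hat Z$ with $P(|\ln\hat Z-\ln m(y)|\ge h/4)\le1/128$.*

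*Proof.* Write $Z=m(y)$ and $\Psi(l)=\Pi(f_\theta(y)>l)$. Use $N$ points and $m=\lceil2HN\rceil$ steps, replacing the lowest point at each step. Let $l_1<\cdots<l_m$ be the discarded likelihood values, $l_0=0$ and $\psi_i=\Psi(l_i)$. By continuity, the ratios $\psi_i/\psi_{i-1}$ are independent maxima of $N$ uniforms. Let $\hat\mu$ be the average of $f_\theta(y)-l_m$ over $N$ new draws constrained to exceed $l_m$. Put
$$\hat Z=\sum_{i=1}^m(l_i-l_{i-1})e^{-(i-1)/N}+e^{-m/N}\hat\mu,\qquad Z^*=\int_0^{l_m}\Psi(l)\,dl+\psi_m\hat\mu .$$

Since $\psi_i\le\Psi\le\psi_{i-1}$ on $[l_{i-1},l_i]$, we have
$$|\ln(\hat Z/Z^*)|\le N^{-1}+\max_{i\le m}|\ln\psi_i+i/N|.$$
By Doob's inequality the right-hand side has second moment $O(m/N^2)=O(H/N)$.

Given the run, $Z^*$ has mean $Z$. Writing $\mu$ for the conditional mean of $\hat\mu$, we have $\psi_m\mu\le Z$. By (A), the conditional variance of $Z^*$ is therefore at most $\psi_m^2e^HZ\mu/N\le\psi_me^HZ^2/N$. Since $E\psi_m=(1+1/N)^{-m}\le e^{-H}$, we get $E(Z^*/Z-1)^2\le1/N$.

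Also $|\ln(Z^*/Z)|<h/8$ whenever $|Z^*/Z-1|<\min(1/2,h/16)$. Markov's inequality now bounds the probability in the lemma by $O(H/(Nh^2))$. Take $N$ to be a large constant times $H/h^2$, rounded up. □

*Proof of the upper bound in Theorem 1.* We combine adaptive inner sampling, as in Giles and Haji-Ali (2019), with the random levels of Rhee and Glynn (2015). Common data sets are abandoned early, as in Lee and Valiant (2021), and the risk of a mistake is shared among scales in the way suggested by the gap entropy.

Let $k_0$ be the least integer with $4^{k_0}\ge\mathcal E/q$. Since $\mathcal E\ge c_\kappa\ge q4^\kappa$, we have $k_0\ge\kappa$. Define $J$ by $2^{-J}\le z<2^{1-J}$. We may assume that $z\sqrt{\mathcal E/q}$ is below a small absolute constant, since otherwise $r_n\gtrsim q$ and the estimate 0 suffices. Then $2^{J-k_0}$ exceeds any constant we need, and
$$\rho:=q2^{k_0-J}+\sum_{k>\kappa}g_k\min(1,2^{k-J})\le2r_n .$$

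*A classifier.* For $K=k_0+i$, $i\ge0$, we construct a guess $D_K(y)$ of the indicator of $\Delta(y)\le0$. For $0\le j\le K$ put
$$A_j=\min\Big\{K-j+1,\ \ i+\min_{k\le\min(j,\kappa)}(\lceil a_k\rceil+j-k)\Big\}\ge1 .$$
At stage $j$, apply Lemma 1 with $h=h_j$ to $y$ and to $x$, and subtract the logarithms. Let $\hat\Delta_j$ be the median of $2A_j+1$ independent such differences. This costs $O(H4^jA_j)$ calls. Call the stage *accurate* if $|\hat\Delta_j-\Delta(y)|<h_j/2$. Given $y$, the stages are independent, and stage $j$ is inaccurate with probability at most $(4/64)^{A_j+1/2}\le16^{-A_j}$.

Run stages $0,1,\ldots,K$ in order. Stop with answer 0 if $\hat\Delta_j\ge h_j/2$. Stop with answer 1 if $j\ge k_0$ and $\hat\Delta_j\le-h_j/2$. If no stage stops, answer 0. An accurate stage never stops with a wrong answer.

*Ordinary data sets.* Call $y$ ordinary if $\Delta(y)>0$ and $k=k(y)\le\kappa$. Every accurate stage $j\ge k$ then stops. A wrong answer requires all of the stages $k,\ldots,k_0$ to be inaccurate. As $A_{k_0}=i+1$, this has probability at most $16^{k-k_0-i}$. So ordinary data sets contribute at most
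$$\sum_{k\le\kappa}G_k16^{k-k_0-i}\le S4^{-k_0}16^{-i}\le q16^{-i}$$
to the probability of error when $Y\sim M$. Their contribution to the expected cost is at most a constant times
$$H\sum_{j\le\kappa}G_j4^j(i+a_j)+H\sum_{k\le\kappa}G_k\sum_{j>k}16^{k-j}4^j(i+a_k+j-k)\lesssim(i+1)H\mathcal E .$$

*The remaining data sets.* These have probability at most $q+G_{\kappa+1}\le2q$. For such a $y$ put $k'=\max(k(y),k_0)$. Every accurate stage $j\ge k'$ stops. If $k'\le K$, the error probability is at most
$$\sum_{j\le k'}16^{-A_j}\le\sum_{j\le k'}16^{j-K-1}+16^{-i}\sum_{k\le\kappa}e^{-a_k}\sum_{d\ge0}16^{-d}\lesssim16^{k'-K},$$
because $\sum_k e^{-a_k}=1/e$. Using $A_j\le K-j+1$, the expected cost is $O(H4^{k'}(K-k'+1))$. If $k'>K$, we bound the error probability by 1 and the cost by $O(H4^K)$.

Let $\epsilon_K$ and $w_K$ be the error probability and expected cost of $D_K(Y)$ for $Y\sim M$. By (C), the integral of $2^{\min(k',J)-J}$ over the remaining data sets is at most $2\rho$. Summing the geometric series in $K$ for each $y$, and using $\mathcal E\le q4^{k_0}$, gives
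$$\epsilon_J\lesssim\rho,\qquad\sum_{K=k_0}^J2^{K-k_0}\epsilon_K\lesssim2^{J-k_0}\rho,\qquad\sum_{K=k_0}^J2^{k_0-K}w_K\lesssim H2^{J+k_0}\rho. \tag{2}$$

*The estimator.* Draw $Y\sim M$, and independently draw $i\ge0$ with probability $2^{-i-1}$. With $K=k_0+i$ and $D_{k_0-1}=0$, put
$$T=2^{i+1}\big(D_K(Y)-D_{K-1}(Y)\big)$$
if $K\le J$, and $T=0$ otherwise. Then $ET=ED_J(Y)$. By (2), $|ET-p|\lesssim\rho$ and
$$ET^2\lesssim q+\sum_{K=k_0}^J2^{K-k_0}\epsilon_K\lesssim2^{J-k_0}\rho .$$
The expected cost of $T$ is $O(H2^{J+k_0}\rho)=O\big(2^{k_0-J}\rho\,n/\ln(1/\eta)\big)$.

Divide the budget equally among $2\lceil\ln(1/\eta)\rceil+1$ batches. In each, average $R=\lfloor c2^{J-k_0}/\rho\rfloor$ independent copies of $T$, returning 0 if the budget runs out. For a small absolute constant $c$, Markov's inequality shows that this happens with probability at most $1/32$. Our initial assumption ensures $R\ge1$, and the average of $R$ copies has mean squared error $O(\rho^2)$. Each batch is therefore within $O(\rho)$ of $p$ with probability at least $15/16$. The median of the batches is so with probability at least $1-\eta$. □

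## 4. THE LOWER BOUND

We reduce the problem to one about a single stream of observations. Consider families of distributions $\{F_t:|t|\le\sqrt H\}$ with
$$\chi^2(F_t,F_{t'})=\int\Big(\frac{dF_t}{dF_{t'}}-1\Big)^2dF_{t'}\le\frac{12(t-t')^2}{H^2}. \tag{3}$$
If $|t|,|t'|\le h_k$, then this divergence, and hence the Kullback–Leibler divergence, is at most $48\cdot4^{-k}/H$.

Let $\nu$ be a finitely supported probability on $[-\sqrt H,\sqrt H]\setminus\{0\}$. Let $u$ be a function with $|u|\le1/2$ and $\int u\,d\nu=0$. A *stream* is formed by drawing $t\sim\nu$ and then i.i.d. observations from $F_t$. Let $U_r$ be the conditional expectation of $u(t)$ given the first $r$ observations.

**Lemma 2** *Suppose that $\nu$ and $\nu'=(1+u)\nu$, as distributions of $\Delta$, both satisfy (B) and (C). Suppose also that, for every family satisfying (3) and every bounded stopping time $\tau$ of the observations,*
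$$EU_\tau^2\le\frac{z^2}{5H}\,E\tau. \tag{4}$$
*Then $e_n\ge\frac12\big|\int_{t<0}u\,d\nu\big|$.*

*Proof.* We first construct a Bayesian model in which $\Delta(Y)\sim\nu$.

Put $\Lambda=3H/4$. For $\lambda\in[3/4,5/4]$, let $V_\lambda$ have hazard rate $\lambda$ on $(0,\Lambda]$ and 1 thereafter. For small $\zeta>0$ define the strictly increasing function
$$\gamma(v)=\zeta v\quad(v\le\Lambda),\qquad\gamma(v)=2-e^{\Lambda-v}\quad(v>\Lambda).$$
Then $\mu(\lambda)=E\gamma(V_\lambda)$ equals $\frac32e^{-\lambda\Lambda}$ plus $\zeta$ times a smooth positive function of $\lambda$. So $(\ln\mu)'\le-2H/3$ throughout the interval when $\zeta$ is small.

Since $\sqrt H\le H/6$, each $|t|\le\sqrt H$ has a unique $\lambda_t\in[3/4,5/4]$ with $\mu(\lambda_t)=e^t\mu(1)$, and $|\lambda_t-\lambda_{t'}|\le3|t-t'|/(2H)$. Let $F_t$ be exponential with rate $\lambda_t$. The $\chi^2$ divergence between rates $\lambda$ and $\lambda'$ is $(\lambda-\lambda')^2/\{\lambda'(2\lambda-\lambda')\}$, so (3) holds.

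Let $Q_t$ be the quantile function of $\gamma(V_{\lambda_t})$. For a large integer $B$, let $\Pi$ be uniform on $[0,1)^B$. A data set is $y=(t,j,v)$, with $j\in\{1,\ldots,B\}$ and $v\in[0,1)$. The support measure gives mass $\nu(t)/\mu(\lambda_t)$ to $t$ and is the uniform probability in $j$ and $v$. Put
$$f_\theta(t,j,v)=Q_t(\theta_j+v\bmod1),\qquad x=(0,1,0).$$
Integrating over $v$ shows that every $f_\theta$ is a probability density, under which $t\sim\nu$ and $j$ is independent and uniform. Integrating over $\theta$ gives $m(y)=\mu(\lambda_t)$, so $\Delta(y)=t$. Finally, $f_\theta(y)$ has a continuous distribution and $f_\theta(y)/m(y)\le\frac43e^{11H/12}\le e^H$. So the model is in our class. The same construction applies to $\nu'$.

Next we simulate any algorithm by giving each new data set its own stream. With probability at least $1-(n+1)^2/B$, the held data sets have distinct indices $j$. Their likelihood values then involve different coordinates of the parameter values. Given the $t$'s, the values $f_\theta(y)$ for different pairs can thus be generated independently, when first requested. There are two cases.

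* If $y$ was drawn from $P_\theta$, then $f_\theta(y)$ has the size-biased distribution of $\gamma(V_{\lambda_t})$. This is within $\zeta\Lambda e^H$ in total variation of the density $2s/3$ on $(1,2)$, which does not involve $t$.
* Otherwise $f_\theta(y)$ is distributed as $\gamma(V_{\lambda_t})$ given $V_{\lambda_t}>v_0$, where $v_0$ is known. It is 0 unless $\theta$ was drawn under a constraint for this $y$. Read one observation $\xi\sim F_t$. Return $\gamma(v_0+\xi)$ if $v_0+\xi\le\Lambda$. Otherwise return $\gamma(\max(v_0,\Lambda)+\xi')$, where $\xi'$ is an independent standard exponential.

No stream is needed for $x$, whose $t$ is known. A constraint has probability 0 exactly when $l\ge2$, whatever $t$ is. So, for $B$ large and $\zeta$ small, we reproduce the output to within $\eta/2$ in total variation by reading at most $n$ observations from $n$ independent streams. The simulation rule is the same for $\nu$ and $\nu'$.

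Finally we bound the information stream by stream; Lee and Valiant (2021) use a decomposition for the same purpose. Let $\tau_i$ be the number of observations read from stream $i$, and $U^{(i)}$ the final value of its process $U_r$. The likelihood ratio of $\nu'$ to $\nu$ for the whole record is $\prod_i(1+U^{(i)})$.

Given the other streams and the auxiliary randomness, $\tau_i$ is a bounded stopping time of stream $i$. Under $\nu$, therefore, $EU^{(i)}=0$ and (4) applies. Since $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$, the Kullback–Leibler divergence between the two records satisfies
$$\mathrm{KL}\le\frac{z^2}{5H}\sum_iE\tau_i\le\frac15\ln(1/\eta).$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Here this is at least $\frac12\eta^{1/5}$, which exceeds $3\eta$. An algorithm with error less than half the difference between the two P-values would give a test whose errors sum to at most $3\eta$. □

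The next lemma is the main step. We move mass to one negative value from positive values at all scales at once. The proof stops each likelihood ratio at its own height. Before that height is reached, the separation of the scales limits the quadratic variation. Reaching the height has a cost proportional to its logarithm, and these logarithms make up the entropy.

**Lemma 3** $e_n\gtrsim\min(q,z\sqrt{q\mathcal E})$.

*Proof.* All indices $j,k$ run over $0,\ldots,\kappa$. For $k\le j$ we have $c_j\le4^{j-k}c_k$, and so
$$a_k\le a_j+(j-k)\ln4\le(1+2(j-k))a_j. \tag{5}$$
Put $\bar g_k=g_k$ for $k<\kappa$ and $\bar g_\kappa=G_\kappa$. By (5),
$$\mathcal E=\sum_j\bar g_j\sum_{k\le j}4^ka_k\le3\sum_j\bar g_j4^ja_j .$$
Let $(\omega_k)$ be the probability vector proportional to $(\bar g_k4^ka_k)$. Using $q4^ka_k\le c_ka_k\le\mathcal E$ and $S\le\mathcal E$, we obtain
$$\omega_k\le\frac{3\bar g_k4^ka_k}{\mathcal E},\qquad q\omega_k\le3\bar g_k,\qquad\omega_k\le3a_ke^{1-a_k}. \tag{6}$$

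Let $\nu$ give mass $q/4$ to $t_*=-h_\kappa$ and mass $\bar g_k/4$ to each $h_k$, with the remaining mass added at $h_0$. For $0<s\le1/6$, define $u$ by
$$u\nu=\frac{sq}{4}\Big(\delta_{t_*}-\sum_k\omega_k\delta_{h_k}\Big).$$
By (6), $|u|\le3s\le1/2$. Under either $\nu$ or $\nu'$, the negative mass is at most $q$. For $1\le k\le\kappa$, the types at least $k$ have mass at most $\frac32(q+G_k)/4\le G_k$, and there are no types above $\kappa$. So (B) and (C) hold.

We now verify (4). Write $P_k,E_k$ for probability and expectation given $t=h_k$, and $E_*$ for expectation given $t=t_*$. Let $L_k(r)$ be the likelihood ratio of $h_k$ to $t_*$ after $r$ observations, and put $W=1-\sum_k\omega_kL_k(\tau)$. By (6),
$$\frac q4+\sum_k\nu(h_k)L_k(\tau)\ge\frac q{12}\Big(1+\sum_k\omega_kL_k(\tau)\Big)\ge\frac q{12}\max(1,|W|).$$
Bayes' formula therefore gives
$$EU_\tau^2=E_*\left(\frac{(sq/4)^2W^2}{q/4+\sum_k\nu(h_k)L_k(\tau)}\right)\le s^2q\,E_*\min(W^2,|W|). \tag{7}$$

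Let $\sigma_k$ be the first $r$ with $L_k(r)>e^{a_k/2}$. Write $W=W_1+W_2$, where
$$W_1=1-\sum_k\omega_kL_k(\tau\wedge\sigma_k).$$
By considering which of $|W_1|$ and $|W_2|$ is larger, we see that
$$\min(W^2,|W|)\le4W_1^2+2|W_2|. \tag{8}$$

*The first part.* Given $t=t_*$, the variable $W_1$ is the value at $\tau$ of a martingale starting at 0. Put $x_k(r)=\omega_kL_k(r)1\{r<\sigma_k\}$. For $j\ge k$, (5) and (6) give
$$x_j(r)\le3a_je^{1-a_j/2}\lesssim\frac1{a_j}\le\frac{1+2(j-k)}{a_k}.$$
By (3) and Minkowski's inequality, the conditional variance of the increment after time $r$ is at most
$$\frac{48}H\Big(\sum_k2^{-k}x_k(r)\Big)^2\le\frac{96}H\sum_k4^{-k}x_k(r)\sum_{j\ge k}2^{k-j}x_j(r)\lesssim\sum_k\frac{\omega_kL_k(r)}{H4^ka_k}.$$
Since $E_*(L_k(r)1\{\tau>r\})=P_k(\tau>r)$, summing over $r$ yields
$$E_*W_1^2\lesssim\sum_k\frac{\omega_kE_k\tau}{H4^ka_k}. \tag{9}$$

*The second part.* By a change of measure,
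$$E_*|W_2|\le\sum_k\omega_kE_*\big((L_k(\sigma_k)+L_k(\tau))1\{\sigma_k\le\tau\}\big)=2\sum_k\omega_kP_k(\sigma_k\le\tau).$$
The function $L\ln L-L+1$ is nonnegative, and is at least $\frac15L\ln L$ when $L\ge e^{1/2}$. Apply this to $L=L_k(\tau\wedge\sigma_k)$, recalling that $a_k\ge1$. With Wald's identity we get
$$\frac{a_k}{10}P_k(\sigma_k\le\tau)\le E_*(L\ln L-L+1)=E_k\ln L\le\frac{48\,E_k\tau}{H4^k}.$$
So $E_*|W_2|$ also satisfies the bound in (9).

By the first inequality in (6), the sum in (9) is at most $3\sum_k\bar g_kE_k\tau/(H\mathcal E)\le12E\tau/(H\mathcal E)$. Then (7) and (8) give
$$EU_\tau^2\lesssim\frac{s^2q}{H\mathcal E}E\tau .$$
Thus (4) holds with $s=c\min(1,z\sqrt{\mathcal E/q})$, for a small absolute constant $c$. Lemma 2 gives $e_n\ge sq/8$. □

**Lemma 4** $e_n\ge I/64$.

*Proof.* Fix $K>\kappa$. Let $\nu$ give mass $g_k/2$ to each of $\pm h_k$ for $\kappa<k\le K$, and the remaining mass to $h_0$. Put $s_k=\min(1,2^kz)/16$, and let $u(-h_k)=s_k$, $u(h_k)=-s_k$ and $u(h_0)=0$. Both $\nu$ and $\nu'$ satisfy (C), and both satisfy (B) because $G_{\kappa+1}<q$.

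By Jensen's inequality, conditioning on $|t|$ as well as on the observations can only increase $EU_\tau^2$. Given $|t|=h_k$, let $\pi_+$ and $\pi_-$ be the densities of the stopped observations under the two signs. The conditional second moment is then
$$\frac{s_k^2}2\int\frac{(\pi_--\pi_+)^2}{\pi_-+\pi_+}\le s_k^2\int(\sqrt{\pi_-}-\sqrt{\pi_+})^2\le\frac{48s_k^2}{H4^k}E(\tau\mid|t|=h_k).$$
In the last step we bounded the integral by the average of the two Kullback–Leibler divergences and used Wald's identity. Since $48/256<1/5$, (4) holds. Lemma 2 gives $e_n\ge\frac14\sum_{\kappa<k\le K}g_ks_k$. Now let $K\to\infty$. □

As $r_n\le\min(q,z\sqrt{q\mathcal E})+I$, Lemmas 3 and 4 complete the proof of Theorem 1.

## 5. EXAMPLES AND COMMENTS

Let $n(\epsilon)$ be the least $n$ with $e_n\le\epsilon q$.

**Corollary 1** *Let $q\le1/10$, and let $\epsilon$ be below a small absolute constant.*

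*(i) If $G_k=2^{-\alpha k}$ with $\alpha>0$, then, with constants depending only on $\alpha$,*
$$\frac{n(\epsilon)}{H\ln(1/\eta)}\asymp\begin{cases}q^{-1}\epsilon^{-2},&\alpha>2,\\ q^{-1}\epsilon^{-2}\ln(1/q)\ln\ln(1/q),&\alpha=2,\\ q^{-2/\alpha}\epsilon^{-2},&1<\alpha<2,\\ q^{-2}\epsilon^{-2}\ln^2(1/\epsilon),&\alpha=1,\\ (q\epsilon)^{-2/\alpha},&\alpha<1.\end{cases}$$

*(ii) If $G_k$ is the probability of type at least $k$ when $\Delta$ is normal with variance $H$ and $P(\Delta\le0)=q$, then*
$$n(\epsilon)\asymp H\ln(1/\eta)\,\epsilon^{-2}\{q^{-1}+\ln(1/q)\ln^2(1/\epsilon)\}.$$

*Proof.* In (i), $2^\kappa\asymp q^{-1/\alpha}$ and $c_k=2^{(2-\alpha)k}$. So $\mathcal E\asymp1$ for $\alpha>2$, $\mathcal E=(\kappa+1)\ln(e(\kappa+1))$ for $\alpha=2$, and $\mathcal E\asymp q^{1-2/\alpha}$ for $\alpha<2$. For $\alpha>1$ we have $I\lesssim q2^\kappa z\le z\sqrt{q\mathcal E}$. When $z\le q^{1/\alpha}$, we have $I\asymp z\ln(eq/z)$ for $\alpha=1$ and $I\asymp z^\alpha$ for $\alpha<1$. Now solve (1) for $n$.

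In (ii), define $b>1$ by $\Phi(-b)=q$. For $k\ge1$, $G_k$ is the standard normal probability within $2^{1-k}$ of $-b$. Mills' bounds give $G_k\ge q$ if $2^{1-k}\ge1/b$, and $G_k\asymp2^{-k}bq$ otherwise. Hence $2^\kappa\asymp b$, and
$$\sum_{1\le k\le\kappa}\sqrt{c_k}\lesssim b\sqrt{\Phi(1-b)}\lesssim1 .$$
Since $c_0=1$ and $c_ka_k\lesssim\sqrt{Sc_k}$, it follows that $\mathcal E\asymp1$. Summation by parts gives $I\asymp qbz\ln(e/(bz))$ for $bz\le1$. Finally $b^2\asymp\ln(1/q)$, and we again solve (1). □

The factor $\ln\ln(1/q)$ at $\alpha=2$ is the entropy. It shows that $\mathcal E$ cannot be replaced by $S$, which measures the cost of resolving each scale to a fixed confidence.

Part (ii) bears on the choice of $N$. Even with $m(y)$ available exactly, simple Monte Carlo uses of order $q^{-1}\epsilon^{-2}\ln(1/\eta)$ data sets. When the first term in braces dominates, the total cost is of order $H$ times this number, as if each data set received one run with bounded $N$. Evans's requirement that $N$ grow is met through a small fraction of long runs. If $H$ is proportional to the dimension, the number of calls for this profile is linear in the dimension. If instead we know only that $|\Delta|\ge h_\kappa$, so that $G_\kappa=1$ and $G_{\kappa+1}=0$, then (1) gives $n(\epsilon)\asymp H^2\ln(1/\eta)/(q\epsilon^2h_\kappa^2)$, which is quadratic in $H$ at a fixed gap.

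The arguments also apply to coins with heads probability $1/2+\Delta$, where a call draws a new coin or flips an old one. Take $h_k=2^{-k-2}$. Chebyshev's inequality replaces Lemma 1, with $O(4^j)$ flips at scale $j$. The flips are themselves streams, with $\chi^2$ divergence $O(4^{-k})$ when $|t|,|t'|\le h_k$. These are the only properties used, so (1) holds for coins with $z=\sqrt{\ln(1/\eta)/n}$. This extends the minimax rate of Lee and Valiant (2021) from a single gap to an arbitrary known profile.

Theorem 1 is a worst-case statement, and the algorithm uses $H$, $q$ and $(G_k)$. It counts an exact constrained draw as one call, however hard that draw is to implement. It also leaves room for methods that use the coordinates of the data, such as regression of $\ln m(y)$ on $y$. Within the black-box class, no other choice of runs, weights or stopping rules improves on (1) by more than a constant factor.

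## REFERENCES

Adaptive sampling and minimax inference for quantum link fidelity across sessions. Preprint, arXiv:2612.41514.

Aronow, P.M., Kallus, N. and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Box, G.E.P. (1980). Sampling and Bayes' inference in scientific modelling and robustness. *J. Roy. Statist. Soc. A* **143**, 383-430.

Chen, L. and Li, J. (2016). Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *Proc. 29th Conference on Learning Theory*.

Chopin, N. and Robert, C.P. (2010). Properties of nested sampling. *Biometrika* **97**, 741-755.

Evans, M.J. (2006). Discussion of Nested Sampling for Bayesian Computations by John Skilling. Tech. Rep. No. 0608, Dept. of Statistics, U. of Toronto.

Giles, M.B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.* **7**, 497-525.

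Lee, J.C.H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1904.09228.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**, 1026-1043.

Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Analysis* **1**, 833-859.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
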